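# On the Optimal Error of Size-Stratified Least Squares Sampling for Monotone Games with a Given Shapley Value

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stratified least squares sampling with sample reuse (SRS-LSS) was the most accurate unbiased Shapley estimator in a recent study by Pollmann and Staudacher, who left its variance and the scope for better sample allocations open. We determine how far it can be improved on normalized monotone games. The governing quantity is the rank-discounted sum $D(\psi)=\sum_k\psi_{(k)}/\log_2(k+1)$ of the decreasingly sorted Shapley values. There are three main findings. (i) For sufficiently many players $n$, budgets $T\ge 8nH_{n-1}$ and every probability vector $\psi$, the best allocation fixed in advance gives a worst-case total squared error of order exactly $nD(\psi)/T$ over the monotone games with Shapley value $\psi$. A single allocation attains this order for all $\psi$. (ii) If no entry of $\psi$ exceeds a small constant multiple of $D(\psi)$, the lower bound extends to size-based importance sampling with the best polynomial control variates of any fixed degree. (iii) For fixed $\varepsilon$, the $\varepsilon$-threshold interval of a monotone Boolean function with Shapley value $\psi$ has length $O(D(\psi))$. This sharpens the dependence on $\psi$ in a theorem of Kalai and Lifshitz. We also give conditions under which SRS-LSS beats KernelSHAP to first order.

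**Keywords:** Shapley value; stratified sampling; lower bounds; monotone games; sharp thresholds

## 1. Introduction

KernelSHAP [1] and Unbiased KernelSHAP (UKS) [2] rest on the least squares characterization of the Shapley value [3]. So do the methods of Benati et al. [4], which Pollmann and Staudacher [5] analyzed under the names LSS, S-LSS and SRS-LSS. The last of these stratifies by coalition size and reuses each evaluation for every member of the coalition. In the experiments of [5], it beat the other unbiased methods throughout, and it beat KernelSHAP on weighted voting games and airport games. Three questions were left open there. What is the variance of SRS-LSS? How much can a better allocation of samples achieve? Which property of a game lets it beat KernelSHAP?

For games with values in $[0,1]$, LSS and UKS have total squared error $O(n\log n/T)$ with $T$ evaluations. Sampling size $s$ with probability proportional to $(s(n-s))^{-1/2}$ improves this to $O(n/T)$ [6–8]. Liu et al. [9] describe the first-order error of many estimators, including Stratified SVARM [10], Leverage SHAP [11] and PolySHAP [12], in terms of a sampling law and a surrogate. Lower bounds for exact computation appear in [13]. These works do not determine how much variance can survive stratification in a monotone game.

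For a game with values in $\{0,1\}$, that variance measures the width of the range of sizes over which coalitions pass from losing to winning. Kalai [14] proved that small Shapley values force this threshold interval to be short. The best quantitative form known to us is due to Kalai and Lifshitz [15]: if all Shapley values are at most $t$, the interval has length $O(1/\log(1/t))$, which is sharp as a function of $t$.

Our objective is the sharp dependence on the entire Shapley vector, for real-valued monotone games. Our contributions are as follows:

- We give two-sided finite-sample bounds on the error of SRS-LSS for arbitrary games, with an exact leading term that includes all covariances (Theorem 1).
- We bound the variance within coalition sizes of a monotone game by the rank-discounted sum of its Shapley values (Theorem 2).
- For large $n$, we construct a game attaining this bound up to a constant for every prescribed Shapley vector. This gives the optimal worst-case order of the error of SRS-LSS (Theorem 3). When no player dominates, it also gives a lower bound for surrogates of fixed degree (Theorem 4).
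- We prove a stronger variance bound for weighted voting games and airport games (Theorem 5) and compare SRS-LSS with KernelSHAP.

The upper bound applies Talagrand's inequality [16] to a smoothed game. The examples start from tribes [17] of unequal sizes, an idea that Klein et al. [18] used to prescribe influences at a single bias. Our lower bounds concern the stated families of sampling estimators. They are not lower bounds for arbitrary query algorithms.

Sections 2 and 3 contain preliminaries. Section 4 analyzes SRS-LSS, Section 5 proves the main results, and Section 6 treats the benchmark games. Section 7 concludes.

## 2. Preliminaries on Monotone Games, the Shapley Value and Least Squares Sampling

### 2.1. Games and the Shapley Value

Let $N=\{1,\dots,n\}$ with $n\ge2$. A game is a map $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. Throughout, a *monotone game* is nondecreasing under inclusion and normalized by $v(N)=1$. It is *simple* if it takes only the values $0$ and $1$. The Shapley value $\phi=\phi(v)$ of a monotone game is a probability vector, and $\mathcal M(\psi)$ denotes the set of monotone games with $\phi(v)=\psi$.

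We write $z=z(S)$ for the indicator vector of $S$, and $a(S)=\sum_{i\in S}a_i$ for $a\in\mathbb R^n$. Vector norms are Euclidean. Put

$$P=I-\tfrac1n\mathbf 1\mathbf 1^\top,\qquad \omega_s=\frac{n}{s(n-s)},\qquad H=H_{n-1}=\sum_{s=1}^{n-1}\frac1s .$$

Sums over $s$ run from $1$ to $n-1$, so that $\sum_s\omega_s=2H$.

The symbols $\mathbb E_s$, $\mathbb P_s$ and $\operatorname{Var}_s$ refer to a uniformly random coalition of size $s$. Let $\mu_s=\mathbb E_sv$ and $\sigma_s^2=\operatorname{Var}_sv$. Let $\rho_{s,d}^2$ be the minimum of $\mathbb E_s(v-h)^2$ over all polynomials $h$ in $z$ of degree at most $d$. For $p=s/n$, we have the standard identity

$$\operatorname{Var}_s a(S)=\frac n{n-1}\,p(1-p)\,\|Pa\|^2. \tag{1}$$

With $\mu_{j,s}=\mathbb E_s[v\mid j\in S]$ and $x(S)=\omega_{|S|}Pz(S)$, the least squares formulas of [4,5] read

$$\phi-\frac{v(N)}n\mathbf 1=\sum_s\mathbb E_s[x(S)v(S)]=\sum_s\frac{P(\mu_{j,s})_{j\in N}}{n-s}. \tag{2}$$

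Let $S_p$ contain each player independently with probability $p$, and put $\partial_iv(S)=v(S\cup\{i\})-v(S\setminus\{i\})$. Owen's formula [19] states that

$$\phi_i=\int_0^1I_i(p)\,dp,\qquad I_i(p)=\mathbb E\,\partial_iv(S_p). \tag{3}$$

### 2.2. The Rank-Discounted Sum

For a probability vector $\psi$ with sorted entries $\psi_{(1)}\ge\dots\ge\psi_{(n)}$, define

$$D(\psi)=\sum_{k=1}^n\frac{\psi_{(k)}}{\log_2(k+1)}.$$

In information retrieval, this expression is called a discounted cumulative gain.

**Lemma 1.** *We have $1/\log_2(n+1)\le D(\psi)\le1$ and $\sqrt k\,\psi_{(k)}\le\|\psi\|\le D(\psi)$ for all $k$. If $\psi_{(1)}\le t<1$, then $D(\psi)\le4/\log_2(1/t)$.*

**Proof.** The first two inequalities and $\sqrt k\,\psi_{(k)}\le\|\psi\|$ are immediate.

We have $\log_2(i+1)\le\sqrt i+\sqrt{i-1}$. This is an equality for $i=1$, and it follows from $\ln(1+i)\le\sqrt i$ for $i\ge2$. Taking reciprocals and telescoping gives $\sum_{i\le k}1/\log_2(i+1)\ge\sqrt k$. The sorted vector is a nonnegative combination of the indicators of the sets $\{1,\dots,k\}$, so the triangle inequality yields $\|\psi\|\le D(\psi)$.

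Finally, splitting the sum at $k=t^{-1/2}$ gives $D(\psi)\le\sqrt t+2/\log_2(1/t)\le4/\log_2(1/t)$. □

### 2.3. The SRS-LSS Estimator

An *allocation* is a vector of positive integers $\tau_s$ with $\sum_s\tau_s\le T$. Independently for each size $s$, SRS-LSS draws $\tau_s$ uniform coalitions with replacement. It replaces $\mu_{j,s}$ in (2) by the average of one warm-up value and of the values of all drawn coalitions containing $j$ ([5], Algorithms 3 and 4).

The warm-up coalition of $(j,s)$ is uniform among the coalitions of size $s$ containing $j$. The warm-up is independent of the main sample and independent across sizes. It costs $\sum_s\lceil n/s\rceil\le2nH$ further evaluations, which affects only constants when $T\ge8nH$.

We measure accuracy by

$$\operatorname{Err}_\tau(v)=\mathbb E\|\hat\phi-\phi\|^2,$$

which is $n$ times the mean squared error reported in [5].

### 2.4. Estimators with Surrogates

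Let $q$ be a positive probability distribution on $\{1,\dots,n-1\}$. Draw $T$ independent coalitions $S^t$ by choosing a size from $q$ and then a uniform coalition of that size. A *surrogate estimator of degree $d$* has the form

$$\hat\phi_i=\frac{v(N)}n+\sum_s\mathbb E_s[x_ih_{i,s}]+\frac1T\sum_{t=1}^T\frac{x_i(S^t)\,\bigl(v-h_{i,|S^t|}\bigr)(S^t)}{q_{|S^t|}}, \tag{4}$$

where the $h_{i,s}$ are nonrandom polynomials of degree at most $d$. They may be chosen with full knowledge of $v$ at no cost. By (2), the estimator is unbiased.

LSS and UKS are the cases $h=0$ with $q_s=1/(n-1)$ and $q_s=\omega_s/(2H)$, respectively. The first-order expansions of KernelSHAP, Leverage SHAP and PolySHAP of fixed degree under independent sampling also have the form (4) [9].

## 3. Preliminaries on Variance Inequalities

### 3.1. Talagrand's Inequality

For $g:2^N\to\mathbb R$ and $0<p<1$, put $\Delta_ig=(z_i-p)\,\partial_ig$. Talagrand ([16], Theorem 1.5) proved that

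$$\operatorname{Var}g(S_p)\le K_1\ln\frac2{p(1-p)}\sum_i\frac{\|\Delta_ig\|_2^2}{1+\ln(\|\Delta_ig\|_2/\|\Delta_ig\|_1)}.$$

Here $K_1$ is an absolute constant, norms refer to the law of $S_p$, and vanishing terms are omitted.

Suppose that $g$ is nondecreasing with values in $[0,1]$, and let $b_i=\|\Delta_ig\|_1=2p(1-p)\,\mathbb E\,\partial_ig(S_p)$. Then $b_i^2\le\|\Delta_ig\|_2^2\le b_i\le1$. The map $a\mapsto a/(1+\frac12\ln(a/b_i^2))$ is increasing for $a\ge b_i^2$. Hence

$$\operatorname{Var}g(S_p)\le2K_1\ln\frac2{p(1-p)}\sum_i\frac{b_i}{1+\ln(1/b_i)}. \tag{5}$$

### 3.2. Hypercontractivity for a Fixed Coalition Size

There is an absolute constant $K_2$ such that, for $n/5\le s\le4n/5$, every polynomial $h$ of degree at most $d$ satisfies

$$(\mathbb E_sh^4)^{1/4}\le K_2^d\,(\mathbb E_sh^2)^{1/2}. \tag{6}$$

This is the standard consequence of the logarithmic Sobolev inequality of Lee and Yau [20]; see also [21].

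### 3.3. From Independent Players to Fixed Sizes

**Lemma 2.** *Every game satisfies*

$$\sum_s\frac{\sigma_s^2}{\sqrt{s(n-s)}}\le\frac32\int_0^1\frac{\operatorname{Var}v(S_p)}{\sqrt{p(1-p)}}\,dp .$$

*Every monotone game satisfies $\sum_s\omega_s\sigma_s^2\le1$.*

**Proof.** Conditioning on $|S_p|$ gives $\operatorname{Var}v(S_p)\ge\sum_s\binom nsp^s(1-p)^{n-s}\sigma_s^2$. After integration against $(p(1-p))^{-1/2}$, the coefficient of $\sigma_s^2$ is

$$\frac{\Gamma(s+\frac12)\Gamma(n-s+\frac12)}{s!\,(n-s)!}\ge\frac1{\sqrt{(s+\frac12)(n-s+\frac12)}}\ge\frac{2}{3\sqrt{s(n-s)}},$$

by log-convexity of $\Gamma$.

After integration against $(p(1-p))^{-1}$, the coefficient is exactly $\omega_s$. For a monotone game, $0\le\partial_iv\le1$, so the Efron–Stein inequality gives $\operatorname{Var}v(S_p)\le p(1-p)\sum_iI_i(p)$. The second claim now follows from (3). □

## 4. Analysis of the Error of SRS-LSS

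The covariances found in [5] can be handled by projecting onto the individual samples, as in Hájek's method [22]. The projection multiplies the contribution of every player by the same scalar. Define

$$\Lambda_s=\omega_s\Bigl(\sigma_s^2+\beta_s\,(\sigma_s^2-\rho_{s,1}^2)\Bigr),\qquad\beta_s=\frac{2n-1-n^2/s}{(n-1)^2}.$$

Since $-1/s\le\beta_s\le1/(n-1)$, we have

$$\Bigl(1-\frac1s\Bigr)\omega_s\sigma_s^2\le\Lambda_s\le\frac n{n-1}\,\omega_s\sigma_s^2. \tag{7}$$

**Lemma 3.** *Let $U_j(S)=z_j\,(v(S)-\mu_{j,s})$. Then $\omega_s^2\,\mathbb E_s\|PU\|^2=\Lambda_s$.*

**Proof.** Put $p=s/n$, $y=v-\mu_s$ and $e_j=\mu_{j,s}-\mu_s$. Then $\sum_je_j=0$ and $\mathbb E_s[z_jy]=pe_j$. It follows that $\mathbb E_s\|U\|^2=s\sigma_s^2-p\|e\|^2$. Moreover, $\mathbf 1^\top U=sy-e(S)$, so (1) gives

$$\mathbb E_s(\mathbf 1^\top U)^2=s^2\sigma_s^2-2sp\|e\|^2+\frac n{n-1}p(1-p)\|e\|^2 .$$

Therefore

$$\mathbb E_s\|PU\|^2=np(1-p)\sigma_s^2+p\|e\|^2\Bigl(2p-1-\frac{1-p}{n-1}\Bigr).$$

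The covariance of $v$ and $a(S)$ is $p\,a^\top e$. Maximizing its square divided by (1) gives the variance of the best affine approximation of $v$:

$$\sigma_s^2-\rho_{s,1}^2=\frac{(n-1)p\|e\|^2}{n(1-p)}.$$

Substituting this and $\omega_s=1/(np(1-p))$ proves the claim. □

**Theorem 1.** *Let $\gamma_s=\mathbb E[m/(m+1)]$, where $m\sim\operatorname{Bin}(\tau_s,s/n)$. Then $\gamma_s\ge\max\{s/(2n),\,1-n/(s\tau_s)\}$, and every game and every allocation satisfy*

$$\sum_s\gamma_s^2\frac{\Lambda_s}{\tau_s}\le\operatorname{Err}_\tau(v)\le\sum_s\Bigl(\frac{\Lambda_s}{\tau_s}+\frac{2n\,\omega_s^2\sigma_s^2}{\tau_s^2}\Bigr).$$

**Proof.** Fix $s$, put $p=s/n$, and abbreviate $\tau=\tau_s$ and $\gamma=\gamma_s$. We have $\gamma\ge\frac12\mathbb P(m\ge1)\ge p/2$, and

$$1-\gamma=\mathbb E\frac1{m+1}=\frac{1-(1-p)^{\tau+1}}{(\tau+1)p}\le\frac1{\tau p}.$$

Let $Y_j$ be the error in the estimate of $\mu_{j,s}$, and let $\sigma_{j,s}^2=\operatorname{Var}_s(v\mid j\in S)$. Condition on which of the draws $S^1,\dots,S^\tau$ contain $j$. If there are $m$ of them, $Y_j$ is the average of $m+1$ independent centered variables of variance $\sigma_{j,s}^2$. Hence $\mathbb EY_j=0$ and $\mathbb EY_j^2=(1-\gamma)\sigma_{j,s}^2$.

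The same conditioning gives, with $m'\sim\operatorname{Bin}(\tau-1,p)$,

$$\mathbb E[Y_j\mid S^t]=U_j(S^t)\,\mathbb E\frac1{m'+2}=\frac\gamma{\tau p}\,U_j(S^t).$$

Thus $Y=\frac\gamma{\tau p}\sum_tU(S^t)+R$, where $\mathbb E[R\mid S^t]=0$ for every $t$. Every coordinate of $R$ is therefore orthogonal to every coordinate of the first summand. By Lemma 3 and $\omega_s=1/(p(n-s))$,

$$\frac{\mathbb E\|PY\|^2}{(n-s)^2}=\gamma^2\frac{\Lambda_s}\tau+\frac{\mathbb E\|PR\|^2}{(n-s)^2}. \tag{8}$$

Furthermore,

$$\mathbb ER_j^2=\Bigl(1-\gamma-\frac{\gamma^2}{\tau p}\Bigr)\sigma_{j,s}^2\le\frac{1-\gamma^2}{\tau p}\,\sigma_{j,s}^2\le\frac{2\sigma_{j,s}^2}{(\tau p)^2},$$

and $\sum_j\sigma_{j,s}^2\le\sum_j\mathbb E_s[(v-\mu_s)^2\mid j\in S]=n\sigma_s^2$. So the last term of (8) is at most $2n\omega_s^2\sigma_s^2/\tau^2$. The errors of different sizes are independent and centered, and summing (8) over $s$ completes the proof. □

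For $T\ge8nH$, we mix the size distribution of KernelSHAP with that of [6]:

$$\tau_s^*=\Bigl\lfloor\frac{T\omega_s}{4H}+\frac T{2\pi\sqrt{s(n-s)}}\Bigr\rfloor .$$

These numbers sum to at most $T$, since convexity gives $\sum_s(s(n-s))^{-1/2}\le\int_0^n(y(n-y))^{-1/2}dy=\pi$.

**Corollary 1.** *For $T\ge8nH$, every game satisfies*

$$\operatorname{Err}_{\tau^*}(v)\le\frac1T\min\Bigl\{16\pi n\sum_s\frac{\sigma_s^2}{\sqrt{s(n-s)}},\;32H\sum_s\sigma_s^2\Bigr\}.$$

**Proof.** The argument of the floor is at least $2n\omega_s\ge1$, so rounding loses at most a factor of two. In particular, $\tau_s^*\ge n\omega_s$. Theorem 1 and (7) give $\operatorname{Err}_{\tau^*}(v)\le4\sum_s\omega_s\sigma_s^2/\tau_s^*$. Now bound $\tau_s^*$ below by half of either summand. □

## 5. The Optimal Error for Monotone Games

### 5.1. An Upper Bound in Terms of the Shapley Value

Inequality (5) cannot simply be integrated over $p$. A player with a small Shapley value may have $I_i(p)$ close to $1$ on a short interval, and there the logarithmic gain is lost. We therefore first average the game over nearby values of $p$, at a scale set by $D(\phi)$ itself.

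**Theorem 2.** *There is an absolute constant $C_0$ such that every monotone game satisfies*

$$\int_0^1\frac{\operatorname{Var}v(S_p)}{\sqrt{p(1-p)}}\,dp\le C_0\,D(\phi).$$

**Proof.** The dual game $S\mapsto1-v(N\setminus S)$ is monotone, has the same Shapley value, and exchanges the roles of $p$ and $1-p$. It therefore suffices to treat $p\le1/2$. With $p=\theta^2$, we have $dp/\sqrt{p(1-p)}\le2\sqrt2\,d\theta$ in this range.

Number the players so that $\phi_1\ge\dots\ge\phi_n$. Put $D=D(\phi)$, $\delta=D/4$ and $M(\theta)=\mathbb E\,v(S_{\theta^2})$. Fix $\theta\in(0,1/\sqrt2]$, and note that $\theta+\delta<1$.

*Step 1: smoothing.* Draw $y$ uniformly from $[\theta,\theta+\delta]$. Given $y$, let $R$ contain each player independently with probability $(y^2-\theta^2)/(1-\theta^2)$. Define $g(S)=\mathbb E\,v(S\cup R)$. Then $g$ is nondecreasing and $v\le g\le1$. Given $y$, the union of $R$ with an independent $S_{\theta^2}$ has the law of $S_{y^2}$. Hence

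$$\mathbb E\,(g-v)^2(S_{\theta^2})\le\mathbb E\,(g-v)(S_{\theta^2})\le M(\theta+\delta)-M(\theta). \tag{9}$$

*Step 2: the influences of $g$.* Put

$$J_k(\theta)=\frac1\delta\int_\theta^{\theta+\delta}2y\,I_k(y^2)\,dy .$$

By (3) and Fubini's theorem,

$$J_k(\theta)\le\frac{\phi_k}\delta,\qquad\int_0^{1/\sqrt2}J_k(\theta)\,d\theta\le\phi_k. \tag{10}$$

Since $\partial_kg(S)\le\mathbb E\,\partial_kv(S\cup R)$, the quantities $b_k$ in (5) satisfy

$$b_k\le\frac{2\theta^2}\delta\int_\theta^{\theta+\delta}I_k(y^2)\,dy\le\theta J_k(\theta).$$

By (10) and Lemma 1, $b_k\le\min\{1,4/\sqrt k\}$. Treating $k\le16$ and $k>16$ separately, we obtain $1+\ln(1/b_k)\ge\frac15\log_2(k+1)$. Also,

$$\theta\ln\frac2{p(1-p)}\le2\theta\ln\frac2\theta\le\frac4e<\frac32 .$$

Thus (5) yields

$$\operatorname{Var}g(S_{\theta^2})\le15K_1\sum_k\frac{J_k(\theta)}{\log_2(k+1)}. \tag{11}$$

*Step 3: integration.* We use $\operatorname{Var}v\le2\operatorname{Var}g+2\,\mathbb E(g-v)^2$. Since $0\le M\le1$, the right-hand side of (9) integrates to at most $\delta$. Together with (10) and (11), this gives

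$$\int_0^{1/\sqrt2}\operatorname{Var}v(S_{\theta^2})\,d\theta\le30K_1D+2\delta=\Bigl(30K_1+\frac12\Bigr)D.\qquad\square$$

### 5.2. Extremal Games for Every Shapley Value

In this subsection, $\psi_1\ge\dots\ge\psi_n$ is a probability vector, $D=D(\psi)$ and $p_0\in[1/4,1/2]$. Fix $\kappa\in(0,1/128]$. Let $\ell_0\ge14$ be the least integer with $2^{-\ell_0/2}\le\kappa$, and put $\eta=2^{-\ell_0-2}$. We call $\psi$ *dispersed* if $\psi_1\le\eta D$.

**Lemma 4.** *There is a nonempty family $\mathcal B$ of disjoint nonempty sets of players, called blocks, such that*

$$|B|\le\frac8D,\qquad\psi(B)\le D,\qquad p_0^{|B|}\le\frac{\psi_i}{\eta D}\qquad(i\in B\in\mathcal B). \tag{12}$$

*If $\psi$ is dispersed, then $\kappa\le\sum_{B}p_0^{|B|}\le2\kappa$. Otherwise, $\mathcal B=\{\{1\}\}$.*

**Proof.** If $\psi$ is not dispersed, then $\{\{1\}\}$ satisfies (12). So let $\psi$ be dispersed.

Put $y_\ell=\psi_{2^\ell}/D$, with $\psi_k=0$ for $k>n$. Lemma 1 gives $y_\ell\le2^{-\ell/2}$. For $\ell\ge1$, the class of ranks $2^\ell\le k<2^{\ell+1}$ contributes at most $D\,2^\ell y_\ell/\ell$ to the sum defining $D$. Each of the following groups contributes at most $D/4$:

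- the ranks $k<2^{\ell_0}$, because $\psi_1\le\eta D$;
- the classes with $\ell>4/D$, because the entries of $\psi$ sum to one;
- the classes with $\ell\ge\ell_0$ and $y_\ell<4^{-\ell}$, by a geometric series.

The remaining indices $\ell$ therefore satisfy $\sum2^\ell y_\ell/\ell\ge1/4$.

For each remaining $\ell$, let $r$ be the least integer with $p_0^r\le y_\ell$. Then $1\le r\le2\ell\le8/D$ and $p_0^r\ge y_\ell/4$. From the players with $2^{\ell-1}<i\le2^\ell$, form $\lfloor2^{\ell-1}/r\rfloor\ge2^{\ell-3}/\ell$ disjoint blocks of size $r$. Their members satisfy $p_0^r\le\psi_i/D$. Lemma 1 gives $\psi(B)\le2\ell\,2^{-(\ell-1)/2}D\le D$, as $\ell\ge14$. So (12) holds.

Over all these blocks, $\sum_Bp_0^{|B|}\ge\sum2^\ell y_\ell/(32\ell)\ge1/128\ge\kappa$, and each term is at most $\kappa$. We keep blocks until the sum first reaches $\kappa$. □

Let $f(S)=1$ if $S$ contains a block, and $f(S)=0$ otherwise. The Shapley value of $f$ may be far from $\psi$. We repair this by letting $f$ decide the outcome only when $\psi(S)$ is close to $p_0$. Put $L=\sqrt{24/\kappa}$ and $\Delta=LD$, and define

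$$u(S)=\min\Bigl\{1,\;\max\Bigl\{0,\;\frac{\psi(S)-p_0}\Delta+3f(S)-1\Bigr\}\Bigr\}.$$

This is a monotone game. It equals $0$ when $\psi(S)\le p_0-2\Delta$, equals $1$ when $\psi(S)\ge p_0+2\Delta$, and equals $f(S)$ when $|\psi(S)-p_0|\le\Delta$.

**Lemma 5.** *There is a constant $A\ge1$, depending only on $\kappa$, such that $\phi_i(u)\le A\psi_i$ for all $i$.*

**Proof.** Let $B$ be the block containing $i$, or $B=\{i\}$ if there is none. In both cases, $\psi(B)\le D\le\Delta$.

If $\partial_iu(S)\ne0$, then $\psi(S\cup\{i\})>p_0-2\Delta$ and $\psi(S\setminus\{i\})<p_0+2\Delta$. So the event $E=\{|\psi(S\setminus B)-p_0|\le3\Delta\}$ occurs, and

$$\partial_iu\le\Bigl(\frac{\psi_i}\Delta+\partial_if\Bigr)\mathbb 1_E .$$

The mean of $\psi(S_p\setminus B)$ lies within $\Delta$ of $p$. Write $\xi=|p-p_0|/D$. Hoeffding's inequality and $\|\psi\|\le D$ give

$$\mathbb P(S_p\in E)\le\exp\bigl(-2(\xi-4L)_+^2\bigr).$$

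If $i$ lies in no block, then $\partial_if=0$. Otherwise, $\partial_if(S_p)=1$ requires $B\setminus\{i\}\subseteq S_p$. This event is independent of $E$. By (12) and $p_0\ge1/4$, its probability is

$$p^{|B|-1}\le p_0^{|B|-1}e^{4|B||p-p_0|}\le\frac{4\psi_i}{\eta D}\,e^{32\xi}.$$

Inserting these bounds into (3) and changing variables from $p$ to $\xi$, we obtain

$$\phi_i(u)\le\psi_i\cdot2\int_0^\infty\Bigl(1+\frac4\eta e^{32\xi}\Bigr)e^{-2(\xi-4L)_+^2}\,d\xi .$$

The integral is finite and depends only on $\kappa$. □

**Lemma 6.** *Let $n$ exceed a suitable absolute constant, and let $|s/n-p_0|\le D/64$. Then $\mathbb P_s(u\ne f)\le\kappa/12$. If $\psi$ is dispersed, then $\kappa/6\le\mathbb P_s(f=1)\le6\kappa$.*

**Proof.** By (1) and Lemma 1, $\psi(S)$ has mean $s/n$ and variance at most $D^2/2$. If $u(S)\neq f(S)$, then $|\psi(S)-s/n|>\Delta/2$. By Chebyshev's inequality, this has probability at most $2/L^2=\kappa/12$.

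Next, $\mathbb P_s(B\subseteq S)=\prod_{j=0}^{|B|-1}(s-j)/(n-j)$. Each factor lies between $s/n-8/(Dn)$ and $s/n$. As $D\ge1/\log_2(n+1)$, we have $8/(Dn)\le D/64$ for large $n$. Each factor then lies in $[p_0(1-D/8),\,p_0(1+D/8)]$. Since $|B|\le8/D$,

$$\tfrac13\,p_0^{|B|}\le\mathbb P_s(B\subseteq S)\le(s/n)^{|B|}\le3p_0^{|B|}.$$

Likewise, $\mathbb P_s(B\cup B'\subseteq S)\le(s/n)^{|B|+|B'|}\le9p_0^{|B|+|B'|}$ for distinct blocks. For dispersed $\psi$, the union bound gives $\mathbb P_s(f=1)\le6\kappa$. Bonferroni's inequality gives $\mathbb P_s(f=1)\ge\kappa/3-18\kappa^2\ge\kappa/6$. □

**Proposition 1.** *For each $d\ge1$, there are positive constants $c_d$, $\eta_d$ and $n_d$ with the following property. Let $n\ge n_d$, let $\psi$ be any probability vector, and let $p_0\in[1/4,1/2]$. Then there is a game $v\in\mathcal M(\psi)$ such that, for all $s$ with $|s/n-p_0|\le D(\psi)/64$:*

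*(a) $\sigma_s^2\ge c_d$;*

*(b) if $\psi_{(1)}\le\eta_dD(\psi)$, then also $\rho_{s,d}^2\ge c_d$.*

**Proof.** Choose $\kappa\le1/128$ so small that $K_2^{2d}(7\kappa)^{3/2}\le\kappa/24$, and let $\eta_d=\eta$. Define

$$v(S)=\frac{u(S)}A+\sum_{i\in S}\Bigl(\psi_i-\frac{\phi_i(u)}A\Bigr).$$

By Lemma 5, $v$ is nondecreasing. By linearity, $\phi(v)=\psi$. Thus $v\in\mathcal M(\psi)$. Fix $s$ as in the statement, and note that $n/5\le s\le4n/5$.

Suppose that $\psi$ is dispersed. Lemma 6 gives $\mathbb E_su^2\ge\kappa/12$ and $\mathbb P_s(u\ne0)\le7\kappa$. Let $h$ be the orthogonal projection of $u$ onto the polynomials of degree at most $d$ under $\mathbb P_s$. By Hölder's inequality and (6),

$$\mathbb E_sh^2=\mathbb E_s[uh]\le(7\kappa)^{3/4}K_2^d\,(\mathbb E_sh^2)^{1/2}.$$

Hence $\mathbb E_sh^2\le\kappa/24$ and $\mathbb E_s(u-h)^2\ge\kappa/24$. The additive part of $v$ has degree one, so $\sigma_s^2\ge\rho_{s,d}^2\ge\kappa/(24A^2)$.

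If $\psi$ is not dispersed, then $f=z_1$. We can write $v(S)=a(S)+(u(S)-z_1)/A$, where $a_1\ge1/A$ and $\sum_ia_i=1$. For $n\ge2A$, identity (1) shows that $a(S)$ has standard deviation at least $0.4\,(1/A-1/n)\ge0.2/A$. By Lemma 6, the other summand has standard deviation at most $\sqrt{\kappa/12}/A\le0.1/A$. Hence $\sigma_s\ge0.1/A$. □

### 5.3. Matching Upper and Lower Bounds

It remains to place the variance at sizes that receive few samples.

**Lemma 7.** *Let $n$ exceed a suitable absolute constant, let $D=D(\psi)$, and let $q_s>0$ satisfy $\sum_sq_s\le1$. There is a set $W\subseteq[n/4,n/2]$ of at most $Dn/64$ consecutive integers with $\sum_{s\in W}1/q_s\ge Dn^2/1024$.*

**Proof.** Put $r=\lfloor Dn/64\rfloor$, which is at least $Dn/128$ for large $n$. The interval $[n/4,n/2]$ contains at least $n/(8r)$ disjoint runs of $r$ consecutive integers. One such run $W$ satisfies $\sum_{s\in W}q_s\le8r/n$. The Cauchy–Schwarz inequality gives $\sum_{s\in W}1/q_s\ge rn/8$. □

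**Theorem 3.** *There are absolute constants $c,C,n_0>0$ such that, for all $n\ge n_0$, all $T\ge8nH$ and every probability vector $\psi$,*

$$c\,\frac{nD(\psi)}T\le\min_\tau\sup_{v\in\mathcal M(\psi)}\operatorname{Err}_\tau(v)\le\sup_{v\in\mathcal M(\psi)}\operatorname{Err}_{\tau^*}(v)\le C\,\frac{nD(\psi)}T .$$

*The upper bound holds for all $n\ge2$.*

**Proof.** The upper bound follows from Corollary 1, Lemma 2 and Theorem 2.

For the lower bound, apply Lemma 7 to $q_s=\tau_s/T$. Let $v$ be the game of Proposition 1 for $d=1$ and $p_0=(\min W)/n$. For $s\in W$, we have $\gamma_s\ge1/8$, and (7) gives $\Lambda_s\ge\omega_s\sigma_s^2/2\ge2c_1/n$. By Theorem 1,

$$\operatorname{Err}_\tau(v)\ge\frac{c_1}{32\,nT}\sum_{s\in W}\frac1{q_s}\ge\frac{c_1}{2^{15}}\cdot\frac{nD(\psi)}T.\qquad\square$$

**Theorem 4.** *Fix $d\ge1$, let $n$ be sufficiently large in terms of $d$, and suppose that $\psi_{(1)}\le\eta_dD(\psi)$. For every size distribution $q$, there is a game $v\in\mathcal M(\psi)$ on which every surrogate estimator (4) of degree $d$ with this distribution satisfies, for all $T$,*

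$$\mathbb E\|\hat\phi-\phi\|^2\ge\frac{c_d}{1024}\cdot\frac{nD(\psi)}T .$$

**Proof.** Conditioning on the size gives

$$\mathbb E\|\hat\phi-\phi\|^2\ge\frac1T\sum_i\sum_s\frac{\operatorname{Var}_s\bigl(x_i(v-h_{i,s})\bigr)}{q_s}.$$

On coalitions of size $s$, we have $|x_i|\ge1/n$, and $1/x_i=nz_i-(n-s)$ is affine. With $a=\mathbb E_s[x_i(v-h_{i,s})]$, it follows that

$$\operatorname{Var}_s\bigl(x_i(v-h_{i,s})\bigr)=\mathbb E_s\bigl[x_i^2\,(v-h_{i,s}-a/x_i)^2\bigr]\ge\frac{\rho_{s,d}^2}{n^2}.$$

The error is thus at least $\sum_s\rho_{s,d}^2/(nTq_s)$. Take $W$ from Lemma 7 and apply Proposition 1(b) with $p_0=(\min W)/n$. □

By Lemma 1, the hypothesis on $\psi$ holds whenever $\psi_{(1)}\le\eta_d/\log_2(n+1)$.

**Remark 1.** In both theorems, the sampling scheme may depend on $\psi$, but not otherwise on the game. If it may depend on the game, the proofs still give a lower bound of order $nD(\psi)^2/T$. Indeed, any fixed run $W$ of length $r=\lfloor Dn/64\rfloor$ satisfies $\sum_{s\in W}1/q_s\ge r^2$ for all $q$.

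### 5.4. Consequences for Threshold Intervals

For a simple game and $0<\varepsilon<1/2$, the *$\varepsilon$-threshold interval* is $\{p:\varepsilon\le\mathbb E\,v(S_p)\le1-\varepsilon\}$.

**Corollary 2.** *The $\varepsilon$-threshold interval of a simple game has length at most $C_0D(\phi)/\varepsilon$.*

**Proof.** On this interval, the integrand in Theorem 2 is at least $2\varepsilon(1-\varepsilon)\ge\varepsilon$. □

For fixed $\varepsilon$, this implies the bound $O(1/\log(1/t))$ of [15], by Lemma 1. It can be much stronger. If one player has value $1/\log n$ and the others share the rest equally, the bound in terms of $t$ is $O(1/\log\log n)$, while Corollary 2 gives $O(1/\log n)$. We claim no improvement in the dependence on $\varepsilon$.

Simple games cannot realize every probability vector exactly, but there is the following converse.

**Proposition 2.** *There are absolute constants $C$ and $\varepsilon_0>0$ such that, for large $n$ and every probability vector $\psi$, some simple game has $\phi_i\le C\psi_i+2/n$ for all $i$ and an $\varepsilon_0$-threshold interval of length at least $D(\psi)/128$.*

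**Proof.** Take $f$ from Section 5.2 with $\kappa=1/128$ and $p_0=1/2$. Let $G=[1/2-D/64,\,1/2]$. Let the game equal $f(S)$ if $|S|/n\in G$, equal $0$ for smaller coalitions, and equal $1$ for larger ones.

Consider the position of player $i$ in a random order. The two positions at which the size enters or leaves the window contribute at most $2/n$ to $\phi_i$. There are at most $Dn/64$ other positions at which $i$ can be pivotal. At each of them, $i$ must lie in a block $B$ whose other members all precede $i$. By (12), this has probability at most $2^{1-|B|}\le2\psi_i/(\eta D)$. Hence $\phi_i\le2/n+\psi_i/(32\eta)$.

For $p$ in the middle half of $G$ and large $n$, Chebyshev's inequality gives $\mathbb P(|S_p|/n\in G)\ge1/2$. For $s/n\in G$, we have $\kappa/6\le\mathbb P_s(f=1)\le1/2$, either by Lemma 6 or because $f=z_1$. The claim follows with $\varepsilon_0=\kappa/12$. □

## 6. Weighted Voting Games, Airport Games and KernelSHAP

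### 6.1. A Stronger Bound for the Benchmark Games

Call a monotone game *single-index* if $v(S)=g(w(S))$ for some $w\in\mathbb R^n$ and some nondecreasing function $g$. Weighted voting games have this form. So do normalized airport games: give weight $2^k$ to the player with the $k$-th smallest cost. The next proof adapts the Khintchine argument of Gotsman and Linial [23] to coalitions of fixed size.

**Theorem 5.** *Every single-index game satisfies $\sum_s\sigma_s^2\le4n\|P\phi\|$. Consequently, for $T\ge8nH$,*

$$\operatorname{Err}_{\tau^*}(v)\le\frac{128\,nH}T\,\Bigl\|\phi-\frac1n\mathbf 1\Bigr\|.$$

**Proof.** If $Pw=0$, all $\sigma_s$ vanish. Otherwise, put $a=Pw/\|Pw\|$ and $X=a(S)$. For each fixed size, $X$ is centered and $v$ is a nondecreasing function of $X$.

Let $F$ be the indicator of a level set $\{v>t\}$, with mean $\mu$. If this set is contained in $\{X>0\}$, then

$$\mathbb E_s[XF]\ge\mu\,\mathbb E_s[X\mid X>0]\ge\tfrac12\,\mu\,\mathbb E_s|X|.$$

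Otherwise its complement is contained in $\{X\le0\}$, and the symmetric argument gives the factor $1-\mu$ in place of $\mu$. In both cases, $\mathbb E_s[XF]\ge\frac12\operatorname{Var}_s(F)\,\mathbb E_s|X|$. Averaging over $t\in[0,1]$ and using convexity of the variance, we obtain

$$\mathbb E_s[Xv]\ge\tfrac12\,\sigma_s^2\,\mathbb E_s|X|. \tag{13}$$

To bound $\mathbb E_s|X|$, we may assume $s\le n/2$ by taking complements. Draw $s$ disjoint random pairs $(i_k,j_k)$, and form $S$ by choosing one member of each pair with a fair coin. Then $Q=\sum_k(a_{i_k}-a_{j_k})^2$ satisfies $Q\le2$ and $\mathbb EQ=2s/(n-1)$.

Given the pairs, $X$ is a constant plus a symmetric sum with coefficients $(a_{i_k}-a_{j_k})/2$. Adding a constant to a symmetric variable cannot decrease its absolute mean. Khintchine's inequality with constant $1/\sqrt2$ [24] therefore gives

$$\mathbb E_s|X|\ge\frac{\mathbb E\sqrt Q}{2\sqrt2}\ge\frac{\mathbb EQ}4\ge\frac s{2n}\ge\frac1{2n\omega_s}.$$

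By (2) and (13), $\|P\phi\|\ge a^\top\phi=\sum_s\omega_s\mathbb E_s[Xv]\ge\sum_s\sigma_s^2/(4n)$. The second claim follows from Corollary 1. □

**Remark 2.** Consider weights $(r,1,\dots,1)$ with $2\le r\le n/4$ and quota $\lceil n/2\rceil$. Then $\phi_1=r/n$, and $\sigma_s^2\ge3/16$ for $r-1$ sizes. So the variance bound of Theorem 5 is sharp up to a constant.

This example also shows that the discount in Theorem 2 cannot be taken by value, as it is in Talagrand's inequality. Let $r=\lfloor tn\rfloor$ and $n\to\infty$. By Lemma 2, the integral in Theorem 2 is at least a constant times $t$. In contrast, $\sum_i\phi_i/\ln(e/\phi_i)$ tends to $t/\ln(e/t)$.

**Remark 3.** The equal allocation $\tau_s=T/(n-1)$ used in [5] does not attain the order in Theorem 3. Let $n\ge4$ be even, and consider the airport game in which half of the costs are $1$ and the others are $0$. Here $\sigma_2^2\ge5/36$, so $\Lambda_2\ge1/30$ by (7). The first-order error under equal allocation is thus at least $(n-1)/(30T)$, although $D(\phi)=O(1/\log n)$. Under $\tau^*$, Theorem 5 bounds the error on this game by $128H\sqrt n/T$.

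### 6.2. Comparison of SRS-LSS and KernelSHAP

We measure the distance of a monotone game from additivity by

$$V=\frac1n\sum_s\mathbb E_s\bigl(v(S)-\phi(S)\bigr)^2\ge\frac1n\sum_s\Bigl(\mu_s-\frac sn\Bigr)^2. \tag{14}$$

To first order, KernelSHAP is the estimator (4) with $q_s=\omega_s/(2H)$ and $h_{i,s}(S)=\phi(S)$ [9]. Since $\|x(S)\|^2=\omega_{|S|}$, its first-order error is $2HnV/T$. By Theorem 1, the first-order error of SRS-LSS with equal allocation is $(n-1)\sum_s\Lambda_s/T$. For $V>0$, let $\mathcal R$ be the latter divided by the former.

**Corollary 3.**

*(a) Every monotone game with $V>0$ has $\mathcal R\le1/(2HV)$.*

*(b) Every airport game in which at least two players have the largest cost has $\mathcal R\le16/H$.*

*(c) Let $0<\alpha\le1/2$. Consider a weighted voting game in which coalitions of size below $\alpha n$ lose and those of size above $(1-\alpha)n$ win. If $\|P\phi\|\le1/128$, then $\mathcal R\le128\,\|P\phi\|/(\alpha H)$.*

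**Proof.** By (7), $\mathcal R\le\sum_s\omega_s\sigma_s^2/(2HV)$. Lemma 2 gives (a). Write $p=s/n$ for the rest of the proof.

In (b), we have $\mu_s\ge1-(1-p)^2$. By (14), $V\ge\frac1n\sum_sp^2(1-p)^2=(1-n^{-4})/30\ge1/32$. Now apply (a).

In (c), we have $(\mu_s-p)^2=\mathbb E_s(v-p)^2-\sigma_s^2\ge\min\{p,1-p\}^2-\sigma_s^2$. Also, $\frac1n\sum_s\min\{p,1-p\}^2\ge(1-n^{-2})/12\ge1/16$. Theorem 5 and (14) give $V\ge1/16-4\|P\phi\|\ge1/32$. Finally, $\omega_s\le2/(\alpha n)$ whenever $\sigma_s>0$, so $\sum_s\omega_s\sigma_s^2\le8\|P\phi\|/\alpha$. □

On a monotone game, KernelSHAP can therefore win to first order only if the game is nearly additive, in the sense that $V<1/(2H)$.

## 7. Summary, Conclusions, and Outlook

We return to the three questions from [5].

First, Theorem 1 gives the leading term of the total variance of SRS-LSS for every game, with explicit finite-sample bounds. By (7), this term is at most $\frac n{n-1}\sum_s\omega_s\sigma_s^2/\tau_s$, with all covariances included.

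Second, for large $n$ and $T\ge8nH$, the best fixed allocation has worst-case error of order $nD(\psi)/T$ on the monotone games with Shapley value $\psi$. This ranges from $n/T$ for concentrated power down to $n/(T\log n)$ for equal power. When no player dominates, size-based importance sampling with surrogates of fixed degree cannot improve this order.

Third, on monotone games, SRS-LSS beats KernelSHAP to first order as soon as the distance $V$ from additivity exceeds $1/(2H)$. Large voting games and airport games satisfy this under the conditions of Corollary 3.

We have not optimized the constants. Those of the lower bounds are very small, so these results describe orders of growth and do not predict the numerical values in [5]. The lower bounds also exclude adaptive queries and correlated designs. For example, bisection along a random order is not covered and can be far more accurate on monotone games. It remains open to find the exact dependence on $\psi$ when the allocation is tailored to the game, where our bounds leave a gap between $nD(\psi)^2/T$ and $nD(\psi)/T$.
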